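# Rigidity of worst-case models under K-ignorance and partial information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the explicit saddle points found by Ji and Shi for K-ignorance under partial information can be extended. Let the drift of $d$ stocks with identity volatility matrix be an unobserved constant with a compactly supported prior. Consider smooth utilities satisfying Inada and growth conditions. If the prior is carried by the ball of radius $K$, or by a radial half-line outside that ball, one explicit model is the worst case for all investors. For every other prior and every horizon, two investors with real analytic utilities share a worst-case model only if their problems agree up to affine changes of wealth and utility. Among these investors, the truncation formula of Ji and Shi then holds for exponential utility alone. The same rigidity holds for a class of hidden Markov drifts. An example shows that analyticity cannot be replaced by smoothness.

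**Key words.** K-ignorance, partial information, saddle point, least favorable measure, Bayesian learning

**Mathematics Subject Classifications.** 91G10, 93E20, 93E11

## 1 Introduction

An investor trades $d$ stocks on $[0,T]$ and sees their prices but not their drift $\mu$. She ranks terminal wealths $\xi$ by the initial value of the backward equation
$$Y_t=u(\xi)-\int_t^TK|Z_s|\,ds-\int_t^TZ_s\cdot d\widehat W_s. \tag{1.1}$$
Here $K>0$, $|\cdot|$ is the Euclidean norm and $\widehat W$ is the innovation process. This is the K-ignorance model of Chen and Epstein [3]. It describes a game in which nature adds a process $\gamma$ with $|\gamma|\le K$ to the filter $\hat\mu$. We call nature's strategy at the saddle point the *worst-case model*. Once it is known, the optimal wealth is given by the classical formula. Our question is when one worst-case model can serve two different investors.

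Under full information, the duality theory of such games is due to Quenez [14] and Gundel [7], among others. Building on Huber and Strassen [8], Schied [16] showed that a least favorable measure, when it exists, is the worst case for all utilities at once. He obtained one for a drift ranging over a deterministic convex set. The absence of a least favorable measure indicates that *some* investors disagree, but it does not say which.

Under partial information, Lakner [10] solved the problem without ambiguity. Miao [13] and Epstein and Schneider [6] combined learning with multiple priors and found hedging demands caused by ambiguity. Later work treats a locally chosen worst case [15], smooth ambiguity [2], entropic penalties [1] and ambiguity about the posterior [11]. The closest work is that of Ji and Shi [9]. For $d=1$ they showed that the worst-case model for (1.1) is the truncated filter
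$$\bar\gamma_t=-\frac{K\hat\mu_t}{\max(K,|\hat\mu_t|)} \tag{1.2}$$
in three situations: exponential utility, deterministic drift, and drift bounded by $K$ (their Examples 4.6, 4.9 and 4.10). For logarithmic utility they expressed it through an auxiliary backward equation.

We determine how far (1.2) extends when the volatility matrix is the identity and $\mu$ is an unknown constant with a compactly supported prior $\nu$. Utilities satisfy the smoothness, Inada and growth conditions of Assumption 2.1. Theorem 5.3 gives two alternatives.

1. If $\nu$ is carried by $\{|z|\le K\}$, or by $\{re:r\ge K\}$ for a unit vector $e$, then (1.2) is the worst-case model of every investor.
2. For every other $\nu$, the worst-case model of an investor with real analytic utility determines her utility and initial wealth, up to affine changes of wealth and utility.

So the utility-independent examples of [9] extend to exactly one further family of priors. For the remaining priors, neither (1.2) nor any other process is the worst case for two inequivalent analytic investors. To our knowledge, neither the classification of priors nor the second alternative was known. Recovering preferences has been studied from different data: Cox, Hobson and Obłój [5] use observed portfolio and consumption choices, and Christensen [4] studies the parameters of discrete-time robust models.

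The proof expands the unknown worst-case model near the horizon. Its leading deviation from (1.2) is proportional to the slope of the investor's risk tolerance, so this slope can be read off from the model. We test the first-order condition against suitable martingales, as in the usual Girsanov perturbation argument. No regularity of a value function is needed.

Section 2 formulates the game, and section 3 contains the expansions. Section 4 identifies the investor for general filters under a nondegeneracy condition. Section 5 proves the Bayesian dichotomy and gives two examples.

## 2 The K-ignorance problem under partial observation

### 2.1 The market and its filtered form

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb F,P)$. The bond has price one. The stocks start from positive constants and satisfy
$$dS^i_t=S^i_t(\mu^i_t\,dt+dW^i_t),$$
where $\mu$ is bounded and $\mathbb F$-progressive. The prices generate the same augmented filtration $\mathbb G=(\mathcal G_t)$ as $\widetilde W_t=W_t+\int_0^t\mu_s\,ds$. This process is a Brownian motion under the risk neutral measure $\widetilde P\sim P$. Put
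$$\hat\mu_t=E[\mu_t|\mathcal G_t],\qquad \widehat W_t=\widetilde W_t-\int_0^t\hat\mu_s\,ds.$$

Let $\mathcal B$ be the set of $\mathbb G$-progressive $\mathbb R^d$-valued processes with $|\gamma|\le K$. We identify processes that agree $dt\otimes dP$-a.e. For $\gamma\in\mathcal B$ set
$$M^\gamma_t=\exp\Big(\int_0^t(\hat\mu_s+\gamma_s)\cdot d\widetilde W_s-\frac12\int_0^t|\hat\mu_s+\gamma_s|^2ds\Big),\qquad dP_\gamma=M_T^\gamma\,d\widetilde P.$$

We use the following standard facts [3, 9, 10]. On $\mathcal G_T$ we have $P_0=P$. Under $P_\gamma$, the process $\widetilde W-\int(\hat\mu+\gamma)\,ds$ is a Brownian motion with the martingale representation property in $\mathbb G$. The solution of (1.1) satisfies $Y_0=\min_{\gamma\in\mathcal B}E_\gamma u(\xi)$. Finally, since the drifts are bounded,
$$\sup_{\gamma\in\mathcal B}\widetilde E\big[(M_T^\gamma)^p\big]<\infty\qquad\text{for every }p\in\mathbb R. \tag{2.1}$$

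### 2.2 Investors and saddle points

**Assumption 2.1.** The function $u$ is $C^\infty$ on $(\underline x,\infty)$, where $-\infty\le\underline x<\infty$. It satisfies $u'>0$, $u''<0$, $u'(\underline x+)=\infty$ and $u'(\infty)=0$. The inverse $I$ of $u'$ satisfies $|I(y)|\le C(y^p+y^{-p})$ for some $C,p>0$.

This covers logarithmic, power and exponential utility. The conjugate $\tilde u(y)=u(I(y))-yI(y)$ has derivative $-I$. Hence $\tilde u$ and $u\circ I$ obey bounds of the same form.

**Definition 2.2.** An *investor* is a pair $(u,x)$, where $u$ satisfies Assumption 2.1 and $x>\underline x$. She is *analytic* if $u$ is real analytic. Two investors are *equivalent* if
$$u_2(z)=a_1u_1(a_2z+a_3)+a_4,\qquad x_1=a_2x_2+a_3,$$
where $a_1,a_2>0$ and $z\mapsto a_2z+a_3$ maps the domain of $u_2$ onto that of $u_1$.

Let $\mathcal A(x)$ consist of the $\mathcal G_T$-measurable $\xi\ge\underline x$ with $\xi,u(\xi)\in L^2(P)$ and $\widetilde E\xi=x$. Here $u(\underline x)=u(\underline x+)$. A *saddle point* is a pair $(\hat\xi,\hat\gamma)\in\mathcal A(x)\times\mathcal B$ such that
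$$E_{\hat\gamma}u(\xi)\le E_{\hat\gamma}u(\hat\xi)\le E_\gamma u(\hat\xi)\qquad\text{for all }\xi\in\mathcal A(x),\ \gamma\in\mathcal B.$$

The next lemma is essentially known [7, 9, 14]. We include a proof for our class of utilities.

**Lemma 2.3.** *Every investor has exactly one saddle point. It is characterized by the existence of $\hat\zeta>0$ with*
$$\hat\xi=I(\hat\zeta/M_T^{\hat\gamma}),\qquad\widetilde E\hat\xi=x,\qquad E_{\hat\gamma}u(\hat\xi)\le E_\gamma u(\hat\xi)\quad(\gamma\in\mathcal B). \tag{2.2}$$

**Proof.** For each $\gamma$ there is exactly one $\zeta$ for which $\xi^\gamma=I(\zeta/M_T^\gamma)$ has $\widetilde E\xi^\gamma=x$. Concavity gives
$$M_T^\gamma u(\xi)\le M_T^\gamma u(\xi^\gamma)+\zeta(\xi-\xi^\gamma),$$
with equality only where $\xi=\xi^\gamma$. So $\xi^\gamma$ is the only maximizer of $E_\gamma u$ on $\mathcal A(x)$. This proves the characterization.

The saddle points of a zero-sum game form a product set. Hence $\hat\xi$ is unique. So is $M_T^{\hat\gamma}$, which is the multiple of $1/u'(\hat\xi)$ with mean one, and it determines $\hat\gamma$.

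For existence, let $\mathcal M=\{M_T^\gamma:\gamma\in\mathcal B\}$. It consists of the terminal values of the square integrable $\widetilde P$-martingales $M=1+\int\eta\cdot d\widetilde W$ with $|\eta-M\hat\mu|\le KM$. Thus $\mathcal M$ is convex, closed and bounded in $L^2(\widetilde P)$. The function
$$\Phi(\zeta,M)=\widetilde E[M\tilde u(\zeta/M)]+\zeta x$$
is convex on $(0,\infty)\times\mathcal M$. By (2.1) it is continuous, and along segments it may be differentiated under the expectation.

We have $\partial_\zeta\Phi=x-\widetilde EI(\zeta/M)$. By (2.1) and the limits of $I$, this is negative for small $\zeta$ and positive for large $\zeta$, uniformly on $\mathcal M$. Weak compactness therefore gives a minimizer. Since $\partial_M[M\tilde u(\zeta/M)]=u(I(\zeta/M))$, its first-order conditions are (2.2). $\square$

We call $\hat\gamma$ the investor's *worst-case model*. Equivalent investors have the same worst-case model, because the affine change of wealth maps one game to the other.

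**Lemma 2.4.** *Let $B=\widetilde W-\int(\hat\mu+\hat\gamma)\,ds$ and write $u(\hat\xi)=E_{\hat\gamma}u(\hat\xi)+\int_0^TZ\cdot dB$. Then $Z\cdot\hat\gamma=-K|Z|$ a.e.*

**Proof.** By (2.1) and the Burkholder–Davis–Gundy inequalities, $\int_0^T|Z|^2ds$ has all moments under every $P_\gamma$. Take $\gamma=-KZ/|Z|$ where $Z\ne0$, and $\gamma=0$ elsewhere. Then
$$0\le E_\gamma u(\hat\xi)-E_{\hat\gamma}u(\hat\xi)=E_\gamma\int_0^T(-K|Z|-Z\cdot\hat\gamma)\,ds.$$
The integrand is nonpositive, so it vanishes. $\square$

**Remark 2.5.** Put $\bar\theta=\hat\mu+\bar\gamma$. This is the point of least norm in the ball of radius $K$ about $\hat\mu$. It is a Lipschitz function of $\hat\mu$, it has norm $(|\hat\mu|-K)^+$, and
$$\bar\theta\cdot(\gamma-\bar\gamma)\ge0\qquad(\gamma\in\mathcal B). \tag{2.3}$$
By (2.3) and Itô's formula, $1/M^{\bar\gamma}$ is a supermartingale under every $P_\gamma$ and a martingale under $P_{\bar\gamma}$. With (2.2), this recovers in dimension $d$ the observation of [9] that $\bar\gamma$ is the worst-case model for exponential utility.

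## 3 The worst-case model near the horizon

The following assumption is in force in sections 3 and 4.

**Assumption 3.1.** The filter satisfies $d\hat\mu_t=\alpha_t\,dt+\Sigma_t\,d\widetilde W_t$, where $\alpha$ is bounded and $\Sigma$ is a bounded symmetric matrix process. The entries of $\Sigma$ are Itô processes driven by $\widetilde W$, with bounded drift and diffusion coefficients.

Fix an investor and write
$$Q=P_{\hat\gamma},\qquad\theta=\hat\mu+\hat\gamma,\qquad\delta=\hat\gamma-\bar\gamma=\theta-\bar\theta,\qquad\ell=\ln M^{\hat\gamma}.$$
Then $d\ell=\theta\cdot dB+\frac12|\theta|^2dt$. All these objects depend on the investor only through $\hat\gamma$. Her preferences enter through the following functions on $\mathbb R$:
$$\chi(l)=I(\hat\zeta e^{-l}),\qquad\phi=u\circ\chi,\qquad c=\chi''/\chi'.$$
Let $\mathcal T=-u'/u''$ be her risk tolerance. Then $\chi'=\mathcal T(\chi)$, and
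$$c=\mathcal T'(\chi),\qquad u(\hat\xi)=\phi(\ell_T),\qquad\phi'=\hat\zeta e^{-l}\chi'>0,\qquad\phi''+\phi'=c\,\phi'. \tag{3.1}$$

Fix $L>0$. For a stopping time $\rho\le T$, put $\tau=T-\rho$ and $\Delta B_s=B_s-B_\rho$. We write $Q_\rho$, $E_\rho$ and $\|\cdot\|_p$ for probability, expectation and $L^p$ norm under $Q$ given $\mathcal G_\rho$. Integrals and suprema without limits are over $[\rho,T]$.

Estimates are asserted a.s. on $\{0<\tau\le\tau_0,\ |\ell_\rho|\le L\}$, where $\tau_0\le1$ is chosen in Lemma 3.3. Constants may depend on the market, the investor and $L$, but never on $\rho$ or $\omega$.

The Burkholder–Davis–Gundy inequalities give
$$\begin{aligned}
\big\|\sup|\ell_s-\ell_\rho|\big\|_p+\big\|\sup|\hat\mu_s-\hat\mu_\rho|\big\|_p+\big\|\sup|\Sigma_s-\Sigma_\rho|\big\|_p&\le C_p\sqrt\tau,\\
\big\|\sup|\hat\mu_s-\hat\mu_\rho-\Sigma_\rho\Delta B_s|\big\|_p&\le C_p\tau .
\end{aligned} \tag{3.2}$$
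These bounds need no restriction on $\tau$ or $\ell_\rho$, and their constants depend only on $p$, $K$ and the market.

Choose a smooth function $\phi_L$ that equals $\phi$ on $[-L-1,L+1]$ and whose derivative is positive everywhere and constant outside a compact set. Put $F=\frac12(\phi_L''+\phi_L')$. Then $F$ and all its derivatives are bounded, and $2F(\ell_\rho)=c(\ell_\rho)\phi'(\ell_\rho)$.

**Lemma 3.2.** *Let $\kappa$ be progressive with $|\kappa|\le C$, and let $N_s=\int_\rho^s\kappa\cdot dB$. Then*
$$E_\rho\int Z\cdot\kappa\,ds=E_\rho\int\Big[\phi_L'(\ell_s)\,\theta_s\cdot\kappa_s+F(\ell_s)|\theta_s|^2N_s\Big]ds+O(\tau^3). \tag{3.3}$$
*The left side vanishes if $\kappa\cdot\hat\gamma=0$ on $\{|\hat\gamma|=K\}$.*

**Proof.** The left side equals $E_\rho[\phi(\ell_T)N_T]$. By Itô's formula, the expectation on the right equals $E_\rho[\phi_L(\ell_T)N_T]$. Moreover,
$$|\phi-\phi_L|(\ell_T)\le Ce^{C|\ell_T|}\mathbf 1_{\{|\ell_T-\ell_\rho|>1\}}.$$
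Since $\theta$ is bounded, the exponential has bounded conditional moments. By (3.2), the event has conditional probability $O(\tau^n)$ for every $n$. This proves (3.3). The last assertion holds because Lemma 2.4 gives $\hat\gamma=-KZ/|Z|$ wherever $Z\neq0$. $\square$

We will repeatedly use $E_\rho N_s=0$ and $\|N_s\|_p\le C_p\sqrt\tau$. The first fact allows us to replace $F(\ell_s)|\theta_s|^2$ in (3.3) by
$$J_s=F(\ell_s)|\theta_s|^2-F(\ell_\rho)|\bar\theta_\rho|^2.$$

**Lemma 3.3.** *If $\tau_0$ is small enough, then*
$$E_\rho\int|\delta_s|^2ds\le C\tau^3,\qquad\int\|\delta_s\|_2\,ds\le C\tau^2. \tag{3.4}$$

**Proof.** Let $\varepsilon^2=E_\rho\int|\delta|^2ds$ and take $\kappa=\delta$. Lemma 2.4 gives $Z\cdot\delta\le0$, and (2.3) gives $\theta\cdot\delta\ge|\delta|^2$. Also $\|N_s\|_2\le\varepsilon$ and $\|J_s\|_2\le C(\sqrt\tau+\|\delta_s\|_2)$. Hence (3.3) yields
$$(\inf\phi_L')\,\varepsilon^2\le C\varepsilon\tau^{3/2}+C\sqrt\tau\,\varepsilon^2+C\tau^3.$$
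For small $\tau_0$ the middle term is absorbed on the left, and $\varepsilon^2\le C\tau^3$ follows. The second bound follows by the Cauchy–Schwarz inequality. $\square$

The next two lemmas express $c(\ell_\rho)$ in terms of the worst-case model. The first applies when the filter is outside the open ball of radius $K$.

**Lemma 3.4.** *On $\{|\hat\mu_\rho|\ge K\}$, let $w$ be the component of $\Sigma_\rho\bar\theta_\rho$ orthogonal to $\hat\mu_\rho$. Put*
$$k(\gamma)=K^{-2}\big(|\gamma|^2w-(\gamma\cdot w)\gamma\big),\qquad\kappa_s=k(\hat\gamma_s).$$
*Then on this event*
$$\|\ell_s-\ell_\rho-\bar\theta_\rho\cdot\Delta B_s\|_2\le C\tau, \tag{3.5}$$
$$E_\rho\int\theta\cdot\kappa\,ds=-\tfrac12c(\ell_\rho)|w|^2\tau^2+O(\tau^{5/2}). \tag{3.6}$$

**Proof.** By (3.2) and (3.4), $E_\rho\int|\theta_s-\bar\theta_\rho|^2ds\le C\tau^2$. This gives (3.5).

Since $k(\gamma)\cdot\gamma=0$, the left side of (3.3) vanishes. Since $\bar\theta_s$ is a multiple of $\bar\gamma_s$, we also have $\bar\theta_s\cdot k(\bar\gamma_s)=0$. Therefore $|\theta\cdot\kappa|\le C|\delta|$. By (3.2) and (3.4),
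$$E_\rho\int\phi_L'(\ell_s)\,\theta\cdot\kappa\,ds=\phi'(\ell_\rho)\,E_\rho\int\theta\cdot\kappa\,ds+O(\tau^{5/2}).$$

Next, $k(\bar\gamma_\rho)=w$, so $|\kappa_s-w|\le C(|\delta_s|+|\hat\mu_s-\hat\mu_\rho|)$. It follows that
$$\|N_s-w\cdot\Delta B_s\|_2\le C\tau.$$
For bounded $m$, the function $(l,m)\mapsto F(l)\big((|m|-K)^+\big)^2$ has a Lipschitz gradient. Taylor's formula, (3.2) and (3.5) give
$$\|J_s-v\cdot\Delta B_s\|_2\le C(\tau+\|\delta_s\|_2),\qquad v=F'(\ell_\rho)|\bar\theta_\rho|^2\bar\theta_\rho+2F(\ell_\rho)\Sigma_\rho\bar\theta_\rho.$$
Consequently
$$E_\rho\int J_sN_s\,ds=\tfrac12(v\cdot w)\tau^2+O(\tau^{5/2}).$$
Finally, $v\cdot w=2F(\ell_\rho)|w|^2=c(\ell_\rho)\phi'(\ell_\rho)|w|^2$. Substituting in (3.3) and dividing by $\phi'(\ell_\rho)$ proves (3.6). $\square$

When $d=1$ we have $w=0$, and (3.6) carries no information. The dependence on the utility then appears at a smaller scale, at times when $|\hat\mu|=K$. Put
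$$q_t=K^{-2}\,\hat\mu_t\cdot\Sigma_t\hat\mu_t.$$
Fix $s_0>0$, on which constants may now also depend. On $\{|\hat\mu_\rho|=K,\ q_\rho\ge s_0\}$ define
$$e=\hat\mu_\rho/K,\qquad\sigma=\Sigma_\rho e,\qquad\beta_s=\sigma\cdot\Delta B_s.$$
Note that $|\sigma|\ge e\cdot\sigma=q_\rho\ge s_0$.

For every $h\in\mathbb R^d$ we have $0\le|Ke+h|-K-e\cdot h\le|h|^2/(2K)$. Together with (3.2), this gives
$$\|R\|_p\le C_p\tau,\qquad\text{where }R=\sup\Big(\big||\hat\mu_s|-K-\beta_s\big|+|\bar\theta_s-\beta_s^+e|\Big). \tag{3.7}$$
Like (3.2), this bound involves neither $L$ nor $\tau_0$.

**Lemma 3.5.** *Let $\kappa_s=\sigma\mathbf 1_{\{|\hat\mu_s|<K,\ |\hat\gamma_s|<K\}}$. On $\{|\hat\mu_\rho|=K,\ q_\rho\ge s_0\}$,*
$$\Big\|\sup\Big|\ell_s-\ell_\rho-\int_\rho^s\beta^+e\cdot dB\Big|\Big\|_2\le C\tau^{3/2},\qquad\big\|\sup|\ell_s-\ell_\rho|\big\|_2\le C\tau, \tag{3.8}$$
$$E_\rho\int\theta\cdot\kappa\,ds=-\frac{c(\ell_\rho)|\sigma|^3}{15\sqrt{2\pi}}\,\tau^{5/2}+O(\tau^{21/8}). \tag{3.9}$$

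**Proof. Step 1.** By (3.4) and (3.7), both $E_\rho\int|\theta-\beta^+e|^2ds$ and $E_\rho\int|\theta|^4ds$ are $O(\tau^3)$. The latter gives $\|\int|\theta|^2ds\|_2\le C\tau^2$. Doob's inequality now proves (3.8).

**Step 2.** We compare $N$ with $N^0_s=\int_\rho^s\mathbf 1_{\{\beta<0\}}d\beta$.

If $\beta_s>R+|\delta_s|$, then $|\hat\mu_s|>K$. If $\beta_s<-R-|\delta_s|$, then $|\hat\mu_s|<K-|\delta_s|$, and hence $|\hat\gamma_s|<K$. So $\kappa_s=\sigma\mathbf 1_{\{\beta_s<0\}}$ unless $|\beta_s|\le R+|\delta_s|$. With $h=\tau^{3/4}$ we obtain
$$\begin{aligned}
\|N_s-N_s^0\|_2^2&\le C\int\Big[Q_\rho(|\beta_t|\le2h)+h^{-2}\|R\|_2^2+h^{-2}\|\delta_t\|_2^2\Big]dt\\
&\le C(h\sqrt\tau+h^{-2}\tau^3)\le C\tau^{5/4}.
\end{aligned}$$

**Step 3.** The left side of (3.3) vanishes. Where $\kappa\ne0$ we have $\bar\theta=0$, so $|\theta\cdot\kappa|\le C|\delta|$. By (3.4) and (3.8), replacing $\phi_L'(\ell_s)$ by $\phi'(\ell_\rho)$ in (3.3) costs $O(\tau^3)$.

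In the second term of (3.3) we make three replacements.

- Replacing $|\theta|^2$ by $|\bar\theta|^2$ costs $O(\tau^3)$. Indeed, $\int\|\bar\theta_s\|_4\|N_s\|_4\|\delta_s\|_2\,ds\le C\tau^3$, and $|\delta|^2|N|\le|\delta|^2+CN^4$.
- Replacing $F(\ell_s)|\bar\theta_s|^2$ by $F(\ell_\rho)(\beta_s^+)^2$ costs $O(\tau^3)$. Their difference is $O(\tau^{3/2})$ in $\|\cdot\|_2$, by (3.2) and (3.7).
- Replacing $N$ by $N^0$ costs $O(\tau^2\tau^{5/8})$, by Step 2.

Using $2F(\ell_\rho)=c(\ell_\rho)\phi'(\ell_\rho)$, we arrive at
$$E_\rho\int\theta\cdot\kappa\,ds=-\tfrac12c(\ell_\rho)\,E_\rho\int(\beta_s^+)^2N_s^0\,ds+O(\tau^{21/8}).$$

**Step 4.** Let $b$ be a standard Brownian motion and $n_r=\int_0^r\mathbf 1_{\{b<0\}}db$. We have
$$(b_r^+)^2=2\int_0^rb^+db+\int_0^r\mathbf 1_{\{b_t>0\}}dt,$$
and the martingale here is orthogonal to $n$. By Tanaka's formula, on $\{b_t>0\}$ the variable $n_t$ is half the local time of $b$ at zero. By symmetry, $E[n_t;b_t>0]=\frac14\sqrt{2t/\pi}$. Therefore
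$$\int_0^\tau E[(b_r^+)^2n_r]\,dr=\int_0^\tau\!\!\int_0^r\tfrac14\sqrt{2t/\pi}\,dt\,dr=\frac{2\tau^{5/2}}{15\sqrt{2\pi}}.$$
Given $\mathcal G_\rho$, the process $\beta_{\rho+\cdot}$ has the law of $|\sigma|b$. This proves (3.9). $\square$

**Remark 3.6.** In the setting of Lemma 3.4, formula (3.6) and the bound $|\theta\cdot\kappa|\le C|\delta|$ give
$$\Big(E_\rho\int|\hat\gamma-\bar\gamma|^2ds\Big)^{1/2}\ge C^{-1}|c(\ell_\rho)|\,|w|^2\tau^{3/2}-C\tau^2.$$
So, where $c(\ell_\rho)w$ stays away from zero, (3.4) gives the exact order of the error in the truncation formula.

## 4 Identification of the investor

We need one of two conditions on the filter.

**(H1)** With positive probability, $|\hat\mu_T|>K$ and $\Sigma_T\hat\mu_T$ is not a multiple of $\hat\mu_T$.

**(H2)** There is $s_0>0$ such that, for every $t<T$, with positive probability some $s\in[t,T)$ has $|\hat\mu_s|=K$ and $q_s\ge4s_0$.

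In the next two lemmas, two investors have the same worst-case model. They then share $Q$, $B$, $\theta$ and $\ell$, so the left sides of (3.6) and (3.9) are the same for both. Let $c_1,c_2$ be their functions $c$, and put
$$D=c_1-c_2,\qquad\mathcal Z=\{l\in\mathbb R:D(l)=0\}.$$

**Lemma 4.1.** *Under (H1), the set $\mathcal Z$ has a finite accumulation point.*

**Proof.** Apply (3.6) at a deterministic time $\rho=t$ close to $T$, and write $w_t$ for $w$. On $\{|\ell_t|\le L,\ |\hat\mu_t|\ge K\}$ we get
$$|D(\ell_t)|\,|w_t|^2\le C\sqrt{T-t}.$$
Let $t\uparrow T$ along a sequence, and then let $L\to\infty$. This shows that $\ell_T\in\mathcal Z$ a.s. on the event in (H1).

Now fix $l\in\mathbb R$. On $\{|\ell_t|\le L,\ |\hat\mu_t|>K\}$, (3.5) gives
$$Q_t(\ell_T=l)\le Q_t\big(|\ell_t+\bar\theta_t\cdot\Delta B_T-l|\le\tau^{3/4}\big)+C\sqrt\tau\le\frac{\tau^{1/4}}{|\bar\theta_t|}+C\sqrt\tau.$$
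The left side tends to $\mathbf 1_{\{\ell_T=l\}}$ by martingale convergence. Hence $Q(\ell_T=l,\ |\hat\mu_T|>K)=0$. It follows that $\mathcal Z$ is uncountable. $\square$

**Lemma 4.2.** *Under (H2), the set $\mathcal Z$ has a finite accumulation point.*

**Proof.** Call $(\rho,A)$ a *contact* if $\rho\le T$ is a stopping time, $A\in\mathcal G_\rho$ has positive probability, and on $A$
$$\rho<T,\qquad|\hat\mu_\rho|=K,\qquad q_\rho\ge s_0.$$
On $A$, the process $b_r=\beta_{\rho+r\tau}/(|\sigma|\sqrt\tau)$, $0\le r\le1$, is a standard Brownian motion given $\mathcal G_\rho$. For $0<\eta\le\frac12$ define
$$\rho^\eta=\inf\{s\ge T-\eta\tau:|\hat\mu_s|=K\}\wedge T,$$
$$H_\eta=\Big\{\max_{[1-\eta,1]}b>\sqrt\eta,\ \min_{[1-\eta,1]}b<-\sqrt\eta\Big\}.$$
On $H_\eta\cap\{R<s_0\sqrt{\eta\tau}\}$, the function $|\hat\mu_s|-K$ takes both signs on $[T-\eta\tau,T]$. By (3.7),
$$Q_\rho\big(H_\eta\cap\{\rho^\eta=T\}\big)\le C\tau/\eta, \tag{4.1}$$
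where $C$ does not depend on $L$.

**Step 1: contacts near the horizon with bounded $\ell$.** Let $p>0$ be the Wiener probability of $H_{1/2}$, and let $\rho'$ be $\rho^\eta$ with $\eta=\frac12$. By (3.2), (4.1) and Chebyshev's inequality, there are $C_1>0$ and $\tau_1\in(0,T)$, independent of $L$, with the following property. For any contact with $\tau\le\tau_1$ on $A$, the event
$$\rho'<T,\qquad|\ell_{\rho'}-\ell_\rho|+|q_{\rho'}-q_\rho|\le C_1\sqrt\tau \tag{4.2}$$
has conditional probability at least $p/2$ on $A$. Decrease $\tau_1$ so that $4C_1\sqrt{\tau_1}\le\min(1,s_0)$.

Suppose in addition that $q_\rho\ge2s_0$ on $A$. Each application of (4.2) at least halves the remaining time, and $\sum_{n\ge0}2^{-n/2}<4$. So (4.2) can be iterated indefinitely. This produces contacts $(\rho_n,A_n)$ with $A_n\subset A$ such that, on $A_n$,
$$T-\rho_n\le2^{-n}\tau,\qquad|\ell_{\rho_n}-\ell_\rho|+|q_{\rho_n}-q_\rho|\le\min(1,s_0). \tag{4.3}$$

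By (H2), the first time after $T-\tau_1$ at which $|\hat\mu|=K$ and $q\ge4s_0$ defines a contact. Choose $L$ and shrink its event so that $|\ell_\rho|\le L-3$ there. This $L$ is now fixed. By (4.3), for every $\varepsilon>0$ there is a contact with
$$\tau\le\varepsilon,\qquad q_\rho\ge3s_0,\qquad|\ell_\rho|\le L-2\qquad\text{on }A. \tag{4.4}$$

**Step 2: at a contact, $\ell$ is close to $\mathcal Z$.** We claim that there is a constant $C_2$ such that, for every contact with $\tau\le\min(\tau_0,\tau_1)$, $q_\rho\ge2s_0$ and $|\ell_\rho|\le L-1$ on $A$,
$$\mathcal Z\cap[\ell_\rho-C_2\tau,\ \ell_\rho+C_2\tau]\ne\emptyset\qquad\text{a.s. on }A. \tag{4.5}$$

By (3.8), if $C_2$ is large we may add the requirement
$$|\ell_{\rho_{n+1}}-\ell_{\rho_n}|\le\tfrac12C_2(T-\rho_n)$$
at each stage of the iteration, and still have conditional probability at least $p/4$. Then $|\ell_{\rho_n}-\ell_\rho|\le C_2\tau$ on $A_n$.

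If (4.5) fails, first shrink $A$ so that $|D|$ exceeds a fixed positive number on the whole interval in (4.5). Then run the iteration. Applying (3.9) to both investors gives
$$|D(\ell_{\rho_n})|\le C(T-\rho_n)^{1/8}\le C\,2^{-n/8}\qquad\text{a.s. on }A_n. \tag{4.6}$$
For large $n$ this is a contradiction.

**Step 3: two distinct zeros near a contact.** Fix $\eta\le1/16$ with $C_2\eta\le s_0/16$. Take a contact satisfying (4.4), with $\varepsilon$ small. Write $e=q_\rho|\sigma|^{-2}\sigma+e^\perp$, where $e^\perp\perp\sigma$. For $s=\rho+r\tau$,
$$\int_\rho^s\beta^+e\cdot dB=\tau(q_\rho X_r+G_r),$$
where
$$X_r=\tfrac12(b_r^+)^2-\tfrac12\int_0^r\mathbf 1_{\{b_t>0\}}dt,\qquad G_r=\frac1\tau\int_\rho^s\beta^+e^\perp\cdot dB.$$
Given $\mathcal G_\rho$ and $b$, the process $G$ is a Brownian motion run with a deterministic clock. The total time on that clock is at most $C\int_0^1(b_t^+)^2dt$.

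Consider the paths in $H_\eta$ with $|b|<2\sqrt\eta$ on $[1-\eta,1]$. Let $H'$ consist of those that are negative on $[\frac18,\frac78]$, and $H''$ of those that are positive there. Both are nonempty open sets of paths, so both have positive Wiener measure. For $r\in[1-\eta,1]$,
$$X_r\in[-\tfrac18,\tfrac12]\ \text{ on }H',\qquad X_r\in[-\tfrac12,-\tfrac14]\ \text{ on }H''.$$
Intersect each of $H'$ and $H''$ with $\{\max_{[0,1]}|G|\le s_0/32\}$. The two resulting events have conditional probability at least some $p'>0$ that does not depend on the contact.

By (3.2), (3.8) and (4.1), removing a set of conditional probability $O(\tau)$ ensures the following on both events:

- the remainder in the first estimate of (3.8) is at most $s_0\tau/32$;
- $\rho^\eta<T$, $q_{\rho^\eta}\ge2s_0$ and $|\ell_{\rho^\eta}|\le L-1$.

For small $\varepsilon$, both events keep positive conditional probability. On each of them Step 2 applies at $\rho^\eta$. It gives a point of $\mathcal Z$ within $s_0\tau/8$ of $\ell_\rho+\tau q_\rho X_r$, for some $r\in[1-\eta,1]$.

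The two intervals
$$\ell_\rho+\tau q_\rho[-\tfrac18,\tfrac12],\qquad\ell_\rho+\tau q_\rho[-\tfrac12,-\tfrac14]$$
are $\mathcal G_\rho$-measurable. Hence, a.s. on $A$, each of them is within $s_0\tau/8$ of $\mathcal Z$. The gap between them is at least $3s_0\tau/8$. So $\mathcal Z\cap[-L,L]$ contains two distinct points at distance at most $C\varepsilon$. Since $\varepsilon$ is arbitrarily small, this bounded set is infinite. $\square$

We can now identify the investor.

**Theorem 4.3.** *Suppose that Assumption 3.1 holds, together with (H1) or (H2).*

(i) *Two analytic investors have the same worst-case model if and only if they are equivalent. In particular, $\bar\gamma$ is the worst-case model of an analytic investor if and only if her utility is exponential.*

(ii) *Let $u$ satisfy Assumption 2.1, not necessarily analytic. If $\bar\gamma$ is the worst-case model of $(u,x)$ for every $x$, then $u$ is exponential.*

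**Proof.** (i) Suppose the two models agree. The functions $\chi_i$ and $c_i=\chi_i''/\chi_i'$ are analytic on $\mathbb R$. By Lemma 4.1 or 4.2, $c_1\equiv c_2$. Hence $\chi_1=a_2\chi_2+a_3$ with $a_2>0$.

Evaluating at $\ell_T$ and applying $\widetilde E$ gives $x_1=a_2x_2+a_3$. Each $\chi_i$ maps $\mathbb R$ onto the domain of $u_i$, and $u_i'(\chi_i(l))=\hat\zeta_ie^{-l}$. Therefore
$$u_2'(z)=(\hat\zeta_2/\hat\zeta_1)\,u_1'(a_2z+a_3),$$
and the investors are equivalent. The converse was noted after Lemma 2.3. The last assertion follows from Remark 2.5.

(ii) Compare each $(u,x)$ with an exponential investor, for whom $c\equiv0$. We first find a point $l_0\in\mathcal Z$ that does not depend on $x$.

Under (H1), take any point in the support of the law of $\ell_T$ on the event in (H1). Under (H2), use the contacts $(\rho_n,A_n)$ built at the end of Step 1, which depend only on the market and the common model. Choose $l_n$ in the support of the law of $\ell_{\rho_n}$ on $A_n$, and let $l_0$ be a limit point of $(l_n)$. Then $l_0\in\mathcal Z$ by the estimate (4.6).

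By (3.1), $\mathcal T'(I(\hat\zeta e^{-l_0}))=0$ for the multiplier $\hat\zeta$ of every $x$. Each $\hat\zeta>0$ occurs, namely for $x=\widetilde EI(\hat\zeta/M_T^{\bar\gamma})$. So $\mathcal T$ is constant and $u$ is exponential. $\square$

## 5 Bayesian learning

Let $\mu$ be constant in time and $\mathcal F_0$-measurable, with compactly supported law $\nu$. Put
$$\Psi(t,y)=\ln\int e^{z\cdot y-|z|^2t/2}\,\nu(dz).$$
Bayes' formula and Itô's formula give
$$\ln M^0_t=\Psi(t,\widetilde W_t),\qquad\hat\mu_t=\nabla_y\Psi(t,\widetilde W_t),\qquad\Sigma_t=\nabla_y^2\Psi(t,\widetilde W_t).$$
All derivatives of $\Psi$ of positive order are cumulants of bounded random variables, so they are bounded. Thus Assumption 3.1 holds.

Call $\nu$ *exceptional* if it is carried by $\{|z|\le K\}$, or by $\{re:r\ge K\}$ for some unit vector $e$. For $d=1$, this means that $\nu$ is carried by one of $(-\infty,-K]$, $[-K,K]$ and $[K,\infty)$.

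**Lemma 5.1.** *If $\nu$ is not exceptional, then (H1) or (H2) holds.*

**Proof.** Let $m=\nabla_y\Psi(T,\cdot)$. This map is bounded, analytic and monotone. The vector $m(y)$ and the matrix $\nabla m(y)$ are the mean and covariance of a law equivalent to $\nu$.

For a unit vector $e$, the quantity $e\cdot m(re)$ tends to the maximum of $e\cdot z$ on the support of $\nu$ as $r\to\infty$. It tends to the minimum as $r\to-\infty$. Since $\nu$ is not carried by the ball, the open set $\{|m|>K\}$ is therefore nonempty.

**Case 1: $|m|<K$ somewhere.** There is a point $y_0$ with $|m(y_0)|=K$. Put $e=m(y_0)/K$. Then $e\cdot\nabla m(y_0)e>0$. Otherwise $e\cdot z=K$ for $\nu$-a.e. $z$, which would force $|m|\ge K$ everywhere.

This positive number is the derivative of $|m|$ at $y_0$ in the direction $e$. By continuity there are $s_0>0$, $t_0<T$, an open ball $U\ni y_0$ and nonempty open sets $U_\pm\subset U$ such that, for $t\ge t_0$,
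$$\widetilde W_t\in U\ \Rightarrow\ q_t\ge4s_0,\qquad\widetilde W_t\in U_\pm\ \Rightarrow\ \pm(|\hat\mu_t|-K)>0.$$
During any time interval, Brownian motion passes from $U_-$ to $U_+$ inside $U$ with positive probability. So (H2) holds.

**Case 2: $|m|\ge K$ everywhere.** Suppose that (H1) fails. Since $\widetilde W_T$ has a positive density, $(\nabla m)m$ is parallel to $m$ on $\{|m|>K\}$. By analyticity it is parallel to $m$ everywhere. The unit field $n=m/|m|$ then satisfies
$$(\nabla n)n=|m|^{-1}(\mathrm{Id}-nn^\top)(\nabla m)n=0.$$
So its integral curves are straight lines: $n(y+rn(y))=n(y)$ for all $r\in\mathbb R$.

Take $y_1,y_2$, and put $n_i=n(y_i)$ and $\lambda_i(r)=|m(y_i+rn_i)|\ge K$. Monotonicity of $m$ gives
$$\begin{aligned}
0&\le(\lambda_1n_1-\lambda_2n_2)\cdot\big(y_1-y_2+r(n_1-n_2)\big)\\
&\le C|y_1-y_2|+r(\lambda_1+\lambda_2)(1-n_1\cdot n_2).
\end{aligned}$$
Letting $r\to-\infty$ shows that $n_1=n_2$. Hence $n$ is a constant vector $e$.

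For $v\perp e$ we then have $v\cdot m\equiv0$ and $v\cdot(\nabla m)v\equiv0$, so $v\cdot z=0$ for $\nu$-a.e. $z$. Also $e\cdot m(re)\ge K$ for all $r$, so $e\cdot z\ge K$ on the support of $\nu$. Thus $\nu$ is exceptional, a contradiction. $\square$

**Lemma 5.2.** *If $\nu$ is exceptional, then the law of $M_T^{\bar\gamma}$ under any $P_\gamma$ stochastically dominates its law under $P_{\bar\gamma}$.*

**Proof.** If $\nu$ is carried by the ball, then $M_T^{\bar\gamma}=1$ and there is nothing to prove.

Let $\nu$ be carried by $\{re:r\ge K\}$. Put $y_t=e\cdot\widetilde W_t$ and $\psi(t,y)=\Psi(t,ye)$. Then
$$\hat\mu_t=\psi_y(t,y_t)e,\qquad\psi_y\ge K,\qquad0\le\psi_{yy}\le C,\qquad\bar\gamma=-Ke.$$
Expanding the definition of $M^{\bar\gamma}$ gives
$$\ln M_T^{\bar\gamma}=\Lambda(y):=\psi(T,y_T)-Ky_T+K\int_0^T\psi_y(t,y_t)\,dt-\tfrac12K^2T. \tag{5.1}$$
The functional $\Lambda$ is nondecreasing for the pointwise order on paths.

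Under $P_\gamma$ we have $dy=(\psi_y(t,y)+e\cdot\gamma)\,dt+db$ for a Brownian motion $b$. Let $\underline y$ solve
$$d\underline y=(\psi_y(t,\underline y)-K)\,dt+db,\qquad\underline y_0=0.$$
Since $e\cdot\gamma\ge-K$ and $\psi_y$ is Lipschitz in $y$, Gronwall's inequality gives $y\ge\underline y$. Hence $\Lambda(y)\ge\Lambda(\underline y)$. By uniqueness in law, $\underline y$ under $P_\gamma$ has the law of $y$ under $P_{\bar\gamma}$. $\square$

Combining these lemmas with section 4 gives the dichotomy.

**Theorem 5.3.** *Let $d\ge1$, $K>0$ and $T>0$, and let the drift be an unobserved constant with compactly supported prior $\nu$.*

(a) *If $\nu$ is exceptional, then every investor has the worst-case model $\bar\gamma$. In the ball case, $\hat\xi=x$. In the half-line case, $\hat\xi=I(\hat\zeta e^{-\Lambda(y)})$, with $\Lambda$ given by (5.1) and $\hat\zeta$ fixed by $\widetilde E\hat\xi=x$.*

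(b) *If $\nu$ is not exceptional, then two analytic investors have the same worst-case model if and only if they are equivalent. Among analytic investors, formula (1.2) holds exactly for those with exponential utility.*

**Proof.** For (a), choose $\hat\zeta$ so that $\hat\xi=I(\hat\zeta/M_T^{\bar\gamma})$ has $\widetilde E\hat\xi=x$. Then $u(\hat\xi)$ is an increasing function of $M_T^{\bar\gamma}$, so Lemma 5.2 gives (2.2). Part (b) follows from Lemma 5.1 and Theorem 4.3(i). $\square$

**Remark 5.4.** The conclusion of Lemma 5.2 says that $P_{\bar\gamma}$ is least favorable in the sense of [16]. By (2.2), any least favorable measure is the worst case for all investors. So in this market one exists if and only if $\nu$ is exceptional, whatever the horizon. For $d=1$, point masses and priors in the ball are covered by Examples 4.9 and 4.10 of [9]. The constant worst case in the half-line case is familiar from the power utility examples in [3, 13].

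We close with two examples. The first applies Theorem 4.3 to a drift that changes in time.

**Example 5.5 (Hidden Markov drift).** Let $d=1$. Let $\mu$ be an irreducible Markov chain on $\{z_1<\dots<z_n\}$ with generator $(\lambda_{ij})$, independent of $W$. Suppose that $z_1<K<z_n$ and that $K$ is not a state. Then the conclusions of Theorem 4.3 hold.

**Proof.** The conditional probabilities $p_t^j=P(\mu_t=z_j|\mathcal G_t)$ are positive for $t>0$. They solve the Wonham equations [12, Chapter 9]
$$dp^j=\sum_ip^i\lambda_{ij}\,dt+p^j(z_j-\hat\mu)\,d\widehat W.$$
So Assumption 3.1 holds with $\Sigma=\sum_jp^j(z_j-\hat\mu)^2$. When $\hat\mu=K$, we have $q=\Sigma\ge\min_j(z_j-K)^2>0$. For (H2), it therefore suffices to show that $\hat\mu$ hits $K$ during $[t,T)$ with positive probability, for each $t\in(0,T)$.

Suppose it does not. Then $\hat\mu$ stays on one fixed side of $K$ during $[t,T)$, on some event $A\in\mathcal G_t$ of positive probability. Say that it stays below. Shrink $A$ so that $p_t^n\ge\varepsilon>0$ on $A$.

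Pass to the equivalent measure under which $\widehat W$ has constant drift $k>0$ after time $t$. On $A$, the process $\ln p^n$ then has drift at least $k(z_n-K)-C$ and a bounded diffusion coefficient. For large $k$, the conditional mean of $\ln p_T^n$ given $A$ is positive. This is impossible, since $p_T^n\le1$. If $\hat\mu$ stays above $K$, use $p^1$ and the drift $-k$. $\square$

The second example shows that analyticity cannot be dropped from Theorem 5.3(b).

**Example 5.6 (Smooth utilities).** Let $d=1$, and let $\nu$ be uniform on $\{-z,z\}$ with $z>K$. This prior is not exceptional. Here $\hat\mu_t=z\tanh(z\widetilde W_t)$. Hence $\bar\theta_t=\vartheta(\widetilde W_t)$ for an odd, nondecreasing, Lipschitz function $\vartheta$ with $\vartheta'+\vartheta^2\le z^2$ a.e. Itô's formula gives
$$\ln M_T^{\bar\gamma}=\int_0^{\widetilde W_T}\vartheta(y)\,dy-\frac12\int_0^T(\vartheta'+\vartheta^2)(\widetilde W_t)\,dt\ge-\frac{z^2T}2.$$
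Jensen's inequality gives $\widetilde E\ln M_T^{\bar\gamma}\le0$. So the optimal wealth for the utility $-e^{-\xi}$ satisfies
$$\hat\xi=x+\ln M_T^{\bar\gamma}-\widetilde E\ln M_T^{\bar\gamma}\ge x-z^2T/2.$$
Now let $u$ be any non-exponential utility that satisfies Assumption 2.1 and equals $-e^{-\xi}$ for $\xi\ge x-z^2T/2$. By (2.2), the investor $(u,x)$ has the same saddle point as the exponential investor, although the two are not equivalent.

In this example the two utilities differ only at wealth levels that are never reached. We do not know whether, for smooth utilities and non-exceptional priors, a common worst-case model always forces equivalence on the range of the optimal wealth.
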